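\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}

\newcommand{\Order}{\mathrm{O}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\E}{\mathrm{E}}
\newcommand{\sg}{\operatorname{sg}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{problem}{Problem}

\title{Strict Submodularity Hidden in an Affine Map:\\
Minimization with Subexponentially Many Oracle Calls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A set function $f$ on an $n$-element set is {\em strictly submodular} if $f(X)+f(Y)>f(X\cup Y)+f(X\cap Y)$ for all incomparable $X$ and $Y$. When subsets are read as vectors over $\F$, an {\em affine transformation} of $f$ is a function $g(p)=f(Ap+b)$ with $A$ invertible. For $A=I$, Nakashima, Yamauchi, Kijima and Yamashita showed that $\Order(n)$ calls to a value oracle of $g$ suffice to restore submodularity, after which $g$ is easy to minimize.

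This paper treats the case where both $A$ and $b$ are unknown. We show that the oracle complexity of minimizing $g$ is subexponential but superpolynomial. For every strictly submodular $f$, with no condition on its values, a randomized algorithm finds an exact minimizer with $2^{\Order(n^{2/3}\log^9 n)}$ calls; we do not bound the computation between calls. Every randomized algorithm needs $2^{\Omega(n^{1/3})}$ calls in the worst case. We also show that finding an affine map which restores submodularity needs $2^{\Omega(n)}$ calls. Thus hidden submodularity can be exploited at far less cost than it can be uncovered.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

\subsection{Submodular function and change of variables}

\paragraph{Submodular function.}
Let $V=\{1,\ldots,n\}$. A function $f\colon 2^V\to\mathbb{R}$ is {\em submodular} if $f(X)+f(Y)\ge f(X\cup Y)+f(X\cap Y)$ for all $X,Y\subseteq V$. It is {\em strictly submodular} if the inequality is strict whenever neither set contains the other. Equivalently, the {\em slack}
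\[
 f(X\cup\{i\})+f(X\cup\{j\})-f(X)-f(X\cup\{i,j\})
\]
of every 2-face of the cube is nonnegative, or positive, respectively. Submodularity is a discrete analogue of convexity~\cite{Lovasz}, and a submodular function can be minimized with polynomially many calls to its value oracle~\cite{Schrijver,IFF}.

\paragraph{Hidden origin.}
A convex function stays convex in any affine coordinates, but a submodular function is tied to its coordinates. Nakashima, Yamauchi, Kijima and Yamashita~\cite{NYKY} studied this difference for shifts of the origin, $g(X)=f(X\vartriangle S)$ with $S$ unknown. If $f$ is strictly submodular, they find a shift that makes $g$ submodular with $\Order(n)$ oracle calls. Some assumption like strictness is needed, because a function that is $-1$ at one unknown set and $0$ elsewhere is a shift of a submodular function.

\subsection{Affine transformation of a submodular function}

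Identify $2^V$ with $\F^n$, so that symmetric difference is addition. Shifts are then only the translations among the affine maps $\varphi(p)=Ap+b$. We call $g=f\circ\varphi$ an {\em affine transformation} of $f$ if $A$ is invertible over $\F$.

A shift preserves the 2-faces of the cube, and the algorithm of~\cite{NYKY} reads the answer from the signs of $n-1$ slacks. A typical affine map sends neighboring points to sets at distance about $n/2$. An algorithm then does not know a single edge of the cube on which $f$ is submodular. We ask whether submodularity is still of any use in this situation.

\subsection{Contribution}

In the following problems, $g$ is an affine transformation of a strictly submodular function $f$, and only a value oracle of $g$ is given.

\begin{problem}\label{prob:min}
Find a minimizer of $g$.
\end{problem}

\begin{problem}\label{prob:can}
Find a {\em canonical map} of $g$, that is, an invertible affine map $\psi$ such that $g\circ\psi$ is submodular.
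\end{problem}

Our main result is a randomized algorithm that solves Problem~\ref{prob:min} with $2^{\Order(n^{2/3}\log^9n)}$ oracle calls (Theorem~\ref{thm:upper}). The values of $f$ are arbitrary reals, and the slacks may be arbitrarily small compared with them. We count oracle calls only, and allow exhaustive computation between them.

The bound cannot be made polynomial. Problem~\ref{prob:min} needs $2^{\Omega(n^{1/3})}$ calls, even for integer values of $\Order(n\log n)$ bits (Theorem~\ref{thm:lower}). Problem~\ref{prob:can} needs $2^{\Omega(n)}$ calls (Theorem~\ref{thm:canonical}). So the natural plan of first restoring submodularity and then minimizing cannot give a subexponential algorithm.

The main task of our algorithm is to find one edge direction of the hidden cube. It repeatedly samples $g$ on an affine subspace and passes to a smaller subspace. The step depends on the tail of the distribution of values.
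\begin{itemize}
\item If the tail is light, the largest Fourier coefficients have a rigid structure, which lets us merge or fix hidden variables.
\item If the tail is heavy, it essentially consists of an upper part where $g$ decreases in the hidden variables and a lower part where it increases. The hidden Hamming weight separates the two parts, and this makes every influential variable visible in the Fourier spectrum.
\end{itemize}
Each step may lose a little structure, and we keep the total loss within $\Order(n^{2/3}\log^2n)$ dimensions. One edge direction then determines $\varphi(p)$ up to complementation, and we show that this is enough for minimization.

\subsection{Related works}

\paragraph{Hidden submodularity.}
The closest work is~\cite{NYKY}. For explicitly given functions, switching variables or permuting labels to obtain submodularity was studied by Crama~\cite{Crama} and Schlesinger~\cite{Schlesinger}. Gillenwater et al.~\cite{GILKB} optimize sums of shifted polymatroid functions. In all these works the variables themselves are known. We know of no published bound of $2^{o(n)}$ calls, and no published superpolynomial lower bound, for Problem~\ref{prob:min}. Testing submodularity in known coordinates is a different problem, whose complexity is also intermediate~\cite{SV,PY}.

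\paragraph{Fourier analysis.}
The spectrum of submodular functions has been studied for learning~\cite{CKKL,FKV,FV}. We take from this literature the idea that coefficients of degree two control the higher ones, as those of degree one do for monotone functions. Its guarantees have additive error relative to the scale of the function, whereas exact minimization has to handle all scales.

\paragraph{Hard instances.}
Theorem~\ref{thm:lower} uses random monotone terms, in the spirit of Talagrand~\cite{Talagrand} and Blum, Burch and Langford~\cite{BBL}. It also uses the fact that a steep rescaling makes a strictly increasing function supermodular (see~\cite{CE}), and Patarin's method of comparing transcripts~\cite{Patarin}. The exponent $1/3$ appears as well in the distinguisher of Chen et al.~\cite{CGLLS} for Boolean functions with few negations.

\subsection{Organization}

Section~\ref{sec:pre} fixes notation and tools. Section~\ref{sec:descent} shrinks the search space until a hidden direction can be listed. Section~\ref{sec:min} turns that direction into a minimizer. Section~\ref{sec:lower} proves the two lower bounds, and Section~\ref{sec:concl} lists open questions. Two combinatorial lemmas are proved in Appendix~\ref{apx}.

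%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminary: split spaces and frames}\label{sec:pre}

Throughout, $n$ is sufficiently large and $\log$ has base 2. We put
\[
 K=\lceil n^{2/3}\log^3n\rceil,\quad L=\lceil n^{1/3}\log n\rceil,\quad
 \delta=2^{-K},\quad \Lambda=2^{L},\quad \rho=n^{-1/3}\log^2n,
\]
and $\cl(t)=\max\{-1,\min\{1,t\}\}$.

\subsection{Derivatives and characters}

A {\em split space} is an affine space $\Omega$ over $\F$ with affine coordinates $(x,z)\in\F^m\times\F^d$, where $m+d\le n$. We call $x_1,\ldots,x_m$ the {\em live} coordinates and $d$ the {\em defect}. Our algorithms know $\Omega$ but not its coordinates. Probabilities refer to a uniform point of $\Omega$.

Let $e_i$ be the translation that flips $x_i$ only. For $w\colon\Omega\to\mathbb{R}$, let $\partial_iw$ be the value of $w$ at $x_i=1$ minus its value at $x_i=0$.

A {\em character} is a function $(-1)^{\ell}$ with $\ell\colon\Omega\to\F$ affine. Thus the negative of a character is a character. The {\em support} of a character is the set of those $i$ for which $e_i$ flips it. We write $\chi_i=2x_i-1\in\{\pm1\}$ and $\chi_S=\prod_{i\in S}\chi_i$. If $i\ne j$ are in the support of $\chi$, then
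\begin{equation}\label{eq:coef}
 \E[w\chi]=\tfrac12\E[\partial_iw\cdot\chi\chi_i]
 =\tfrac14\E[\partial_i\partial_jw\cdot\chi\chi_i\chi_j].
\end{equation}
Let $x'$ be an independent copy of $x$. Changing one coordinate at a time gives
\begin{equation}\label{eq:poincare}
 \E\bigl|w-\E[w\mid z]\bigr|\le\E|w(x,z)-w(x',z)|\le\tfrac12\sum_i\E|\partial_iw|.
\end{equation}
Let $M(w)$ be the maximum of $\E[w\chi]$ over nonconstant characters. Expanding $\E[w\mid z]$ in characters, we obtain
\begin{equation}\label{eq:poincare2}
 \E|w-\E w|\le\tfrac12\sum_i\E|\partial_iw|+2^dM(w).
\end{equation}

Characters are {\em independent} if no nonempty product of them is constant. A group $\Gamma$ of characters is {\em consistent} if $-1\notin\Gamma$. In that case the subspace $\Omega_\Gamma$ on which all members of $\Gamma$ equal $1$ has codimension $\dim\Gamma=\log|\Gamma|$.

\begin{observation}\label{obs:drop}
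If all members of a consistent group $\Gamma$ are supported in $P$, then $\Omega_\Gamma$ is a split space with live coordinates $x_i$ and translations $e_i$ $(i\notin P)$. Its defect is $d+|P|-\dim\Gamma$.
\end{observation}

\subsection{Frames}

Let $g=f\circ\varphi$ be an instance, and put $u=-g$. A {\em frame} is an affine subspace $\Omega\subseteq\F^n$ together with disjoint nonempty {\em blocks} $J_1,\ldots,J_m\subseteq V$, satisfying two conditions:
\begin{itemize}
\item every set in $\varphi(\Omega)$ either contains or avoids each block;
\item $\varphi(\Omega)$ is closed under symmetric difference with each block.
\end{itemize}
A frame is a split space. The coordinate $x_i(p)$ tells whether $J_i\subseteq\varphi(p)$, the translation $e_i$ flips the block $J_i$, and $z$ encodes the point $p+\sum_ix_i(p)e_i$. We call $e_i$ the {\em flip} of $J_i$. Strict submodularity gives
\begin{equation}\label{eq:super}
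 \partial_i\partial_ju>0\qquad(i\ne j).
\end{equation}

The whole space with singleton blocks is a frame of defect $0$. We shrink a frame in two ways. Observation~\ref{obs:drop} {\em drops} the blocks in $P$. Imposing $\chi_i\chi_j=1$ {\em merges} $J_i$ and $J_j$ into one block and keeps the defect.

\subsection{Sampling and advice}\label{sec:advice}

Let $w$ be a known function of $u$ with values in $[-1,1]$. By Hoeffding's inequality, $2^{\Order(K)}$ random calls estimate $\E[wF]$ within $\delta^{10}$, simultaneously for any $2^{\Order(n^2)}$ known functions $F$ with $|F|\le1$. The distribution function of $u$ can be estimated to the same accuracy. The failure probability is at most $2^{-n}$. A run uses $2^{o(n)}$ fresh samples of this or a similar kind, and we assume that all of them are accurate.

We describe the algorithm as if it received a short {\em advice} string from a guide who knows $f$, $\varphi$ and the run so far. Where a step has a default action, the string lists only the exceptions, each with its step number. At the end we remove the advice by trying all strings.

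\subsection{Known inequalities}

Let $U\subseteq\{0,1\}^k$ be increasing, with uniform measure $p$. By Harris' inequality~\cite{Harris}, $\Pr[U\cap D]\le p\Pr[D]$ for every decreasing $D$. We also use the following two facts.

\begin{theorem}[{see~\cite[Theorem~2.38]{Grimmett}}]\label{thm:grimmett}
If the coordinates are independent and each equals $1$ with probability at most $2^{-1-\varepsilon}$, where $\varepsilon\ge0$, then $U$ has probability at most $p^{1+\varepsilon}$.
\end{theorem}

\begin{theorem}[Sauer--Shelah lemma~\cite{Sauer}]\label{thm:sauer}
If a family of subsets of a set of size at most $n$ has more than $(n+1)^q$ members, then there is a set $Q$ of size $q$ on which the members induce all $2^q$ subsets.
\end{theorem}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Finding the flip of a block}\label{sec:descent}

This section proves the following proposition. In a sequence of frames, a block is {\em born} at the first index at which it is a block.

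\begin{proposition}\label{prop:descent}
With $2^{\Order(K)}$ calls and $\Order(K\log^6n)$ bits of advice, we can find the subspaces of frames $\Omega_0\supset\cdots\supset\Omega_{t^*}$ and the flip of a block of $\Omega_{t^*}$, such that:
\begin{enumerate}
\item[(i)] $\Omega_0=\F^n$ has singleton blocks, and every frame has defect at most $K/4$;
\item[(ii)] each block of $\Omega_{t+1}$ is a union of blocks of $\Omega_t$;
\item[(iii)] at most two blocks are born at each $t>0$, and if one is, then $\Omega_t$ has at least three blocks.
\end{enumerate}
\end{proposition}

Sections~\ref{sec:scale}--\ref{sec:light} describe one step. In them, $\Omega$ is a frame with $\dim\Omega>20K$ and $d\le K/4$.

\subsection{Choosing a scale}\label{sec:scale}

\begin{lemma}\label{lem:scale}
With $2^{\Order(K)}$ calls we can find a nondecreasing $\xi\colon\mathbb{R}\to[-1,1]$ such that $w=\xi(u)$ is in one of the following cases, and we know which.
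\begin{description}
\item[Light.] $M(w)\ge\delta^5$, and for all $i\ne j$ the negative part of $\partial_i\partial_jw$ has mean at most $\delta M(w)$.
\item[Heavy.] There are known $\tau>0$, $\gamma\in[\delta^6,\delta]$ and $\beta\le\min\{2\delta,3\gamma\Lambda^2\}$ such that $\xi$ is $2n/(\Lambda\tau)$-Lipschitz and
\[
 \E|w|\ge\gamma,\qquad \Pr[w\ne0]\le2\gamma,\qquad
 \Pr[|\partial_ju|>2\tau]\le2\beta\ \text{ for all }j.
\]
\end{description}
\end{lemma}

\begin{proof}
Find $\mu$ such that $\Pr[u\ge\mu]$ and $\Pr[u\le\mu]$ are both at least $1/3$. Let $T(\theta)=\Pr[|u-\mu|>\theta]$, and let $\widetilde T$ be its empirical estimate. By~\eqref{eq:super}, $u$ is not constant on any 2-face, so $T(0)\ge1/4$. Let $\theta_0>0$ be least with $\widetilde T(\theta_0)\le\delta$. Then $\Pr[|u-\mu|\ge\theta_0]\ge\delta/2$. Put
\[
 \theta_r=\Lambda^r\theta_0,\qquad r^*=\lceil2K/L\rceil,\qquad
 \kappa=\Lambda^{-r^*}\in[\delta^{2.1},\delta^2].
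\]

Case i) Suppose $\widetilde T(\theta_{r^*})\le\delta\kappa^2$. Let $\xi(t)=\cl((t-\mu)/\theta_{r^*})$ and $M=M(w)$. Then $\E|w|\ge\delta\kappa/2$. For an independent copy $w'$ of $w$, the choice of $\mu$ gives $\E|w-w'|\ge\E|w|/3$. Hence $\E|w-\E w|\ge\delta\kappa/12$.

By~\eqref{eq:super}, $\partial_i\partial_jw\ge0$ unless $|u-\mu|>\theta_{r^*}$ at one of the four corners. So its negative part has mean at most $\varepsilon=32\delta\kappa^2$, and $\E|\partial_i\partial_jw|\le4M+2\varepsilon$ by~\eqref{eq:coef}. Also $|\E[\partial_iw\mid z]|\le2^{d+1}M$ by~\eqref{eq:coef}. Applying~\eqref{eq:poincare} to each $\partial_iw$ and then~\eqref{eq:poincare2} to $w$, we get
\[
 \delta\kappa/12\le n^2(4M+2\varepsilon)+(n+1)2^dM.
\]
Since $d\le K/4$, it follows that $M\ge\delta^{3/2}\kappa\ge\delta^5$ and $\varepsilon\le\delta M$. This is the light case.

Case ii) Otherwise, let $r\in[1,r^*]$ be least with $\widetilde T(\theta_r)>\delta\Lambda^{-2r}$. Put $\tau=\theta_{r-1}$ and $\beta=2\delta\Lambda^{-2(r-1)}$. Then $T(\tau)\le\beta$, which gives the bound on $\partial_ju$. Divide $[\tau,\Lambda\tau]$ into $n$ equal intervals. One of them, $[\theta,\theta']$, satisfies $\widetilde T(\theta)\le\Lambda^{2/n}\widetilde T(\theta')$, and $\Lambda^{2/n}=1+o(1)$. Let $\xi(t)$ be $0$ for $|t-\mu|\le\theta$, the sign of $t-\mu$ for $|t-\mu|\ge\theta'$, and linear in between. The heavy case holds with $\gamma=0.9\,\widetilde T(\theta')$.
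\end{proof}

\subsection{Key lemma for the heavy case}

In the heavy case, put
\[
 I_j=\E|\partial_jw|,\qquad \zeta=20n\gamma/\Lambda,\qquad \lambda=\sqrt{6nL}.
\]
Let $\sg(t)$ be $1$ if $t>\lambda$, $-1$ if $t<-\lambda$, and $0$ otherwise. For a set $P$ of live coordinates, let $\Sigma_P=\sum_{i\in P}\chi_i$. The next lemma says that these sums predict the sign of a derivative.

\begin{lemma}\label{lem:key}
Let $P_1,\ldots,P_t$, with $t\le\log^2n$, cover all but at most $K/4$ live coordinates. For every $j$ there is $B\subseteq\Omega$ with $\E[|\partial_jw|\mathbf{1}_B]\le\zeta$ such that, outside $B$,
\[
 \partial_jw\cdot\sum_{r=1}^t\sg(\Sigma_{P_r})\ge|\partial_jw|.
\]
\end{lemma}

\begin{proof}
Let $U=\{\partial_ju>2\tau\}$ and $D=\{\partial_ju<-2\tau\}$. Outside $U\cup D$ we have $|\partial_jw|\le4n/\Lambda$. Moreover $\Pr[\partial_jw\ne0]\le4\gamma$. So we can put the complement of $U\cup D$ into $B$ at cost $16n\gamma/\Lambda$.

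On $U$ we have $\partial_jw\ge0$, and $U$ is increasing in $x$ by~\eqref{eq:super}. Fix $z$ and the uncovered coordinates. There are at most $2^{K/2}$ ways to do so, hence the resulting section of $U$ has measure $p\le2^{K/2}\cdot2\beta\le2^{-K/3}$. We bound two bad parts of this section.

First, by the inequalities of Harris and Hoeffding, the part where $\Sigma_{P_r}<-\lambda$ has measure at most $pe^{-\lambda^2/(2n)}\le p\Lambda^{-3}$ for each $r$.

Second, consider the part where $\Sigma_{P_r}\le\lambda$ for all $r$. Let $\varepsilon=K/(10t^2n)$, and let $\nu$ be the product measure with density proportional to $\exp(-\varepsilon\sum_r\Sigma_{P_r})$. Under $\nu$, each covered coordinate is $1$ with probability at most $e^{-\varepsilon}/2$. Theorem~\ref{thm:grimmett} gives $\nu(U)\le p^{1+\varepsilon}\le pe^{-\varepsilon K/5}$. Since $t\lambda\le K/10$, the density of $\nu$ on the part in question is at least
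\[
 \exp(-\varepsilon t\lambda-\varepsilon^2t^2n/2)\ge\exp(-3\varepsilon K/20).
\]
So this part has uniform measure at most $p\exp(-K^2/(200t^2n))\le p\Lambda^{-3}$.

On the rest of $U$ we have $\sum_r\sg(\Sigma_{P_r})\ge1$. The set $D$ is symmetric. Putting all bad parts into $B$ costs at most $4\beta(t+1)\Lambda^{-3}\le4n\gamma/\Lambda$.
\end{proof}

\subsection{A step in the heavy case}

Let $R=\lfloor L/(5\log n)\rfloor$ and $\alpha_r=\gamma n^{-2r}$. Then $\alpha_R\ge\gamma\Lambda^{-2/5}\ge\max\{\delta^7,n^2\zeta\}$.

\begin{lemma}\label{lem:heavy}
In the heavy case we can find a consistent group $\Gamma\ne\{1\}$ such that the union $P$ of its supports satisfies $|P|\le(1+2\rho)\dim\Gamma$, and $I_j\ge\alpha_R$ for all $j\in P$.
\end{lemma}

\begin{proof}
Suppose $I_j\ge\alpha_R$, and let $C\ni j$ be a set of at most $K/4$ live coordinates. Lemma~\ref{lem:key}, applied to the complement $\overline C$ alone, gives $\E[\partial_jw\cdot\Sigma_{\overline C}]\ge I_j-(n+1)\zeta\ge I_j/2$. By~\eqref{eq:coef},
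\begin{equation}\label{eq:edge}
 \E[w\chi_i\chi_j]\ge I_j/(4n)\quad\text{for some }i\notin C.
\end{equation}

For $r\le R$, choose a maximal independent set among the nonconstant characters whose estimated coefficient is at least $\alpha_r$. Let $k_r$ be its size and $P_r$ the union of its supports. By~\eqref{eq:coef}, $I_j\ge\alpha_r$ for $j\in P_r$.

Consider the graph of pairs with $\E[w\chi_i\chi_j]\ge\alpha_r/(4n)$. By~\eqref{eq:edge}, every component meeting $P_r$ has more than $K/4$ vertices. The edges of a spanning forest are independent characters with estimates above $\alpha_{r+1}$. Hence
\[
 k_{r+1}\ge(1-4/K)|P_r|\qquad(r<R).
\]

For every $z$ we have $\Pr[w\ne0\mid z]\le2^{d+1}\gamma\le1/2$. So the middle term of~\eqref{eq:poincare} is at least $\gamma/2$, and some $I_j$ is at least $\gamma/n$. Then~\eqref{eq:edge} gives $k_2\ge1$. Since $(1+\rho)^{R-2}>n$, some $r\in[2,R-1]$ satisfies $k_{r+1}\le(1+\rho)k_r$. Let $\Gamma$ be generated by the set chosen for this $r$.
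\end{proof}

Passing to $\Omega_\Gamma$ may drop every block. In that event we can list a flip directly.

\begin{lemma}\label{lem:extract}
In the heavy case, suppose $I_j\ge\alpha_R$ for all $j$. Then we can find a list of $2^{\Order(K\log^6n)}$ translations that contains some $e_j$.
\end{lemma}

\begin{proof}
Put $q=\lceil K\log^5n\rceil$, $H=\sqrt{20qK}$ and $\alpha=\min_jI_j$. Let $\mathcal{F}$ consist of the functions $\sg(\Sigma)\cl(\Sigma'/H)$, where $\Sigma$ and $\Sigma'$ are sums of at most $n$ characters. For a translation $a$, define
\[
 N(a)=\max_{F\in\mathcal{F}}\bigl|\E[(w(p)-w(p+a))F(p)]\bigr|.
\]
The class $\mathcal{F}$ has size $2^{\Order(n^2)}$ and is closed under translations. So $N$ is subadditive, and we can estimate all its values within $2\delta^{10}$. Clearly $N(e_j)\le I_j$. We claim that at most $2^d(n+1)^q$ translations satisfy $N(a)\le3\alpha$. Given the claim, the $2^K(n+1)^q$ translations with the smallest estimates form the required list.

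Suppose the claim fails. Then more than $(n+1)^q$ such translations act on $z$ in the same way. By Theorem~\ref{thm:sauer}, they induce all patterns on some set $Q$ of $q$ live coordinates. Let $b=\lceil\log(q+1)\rceil$. Given $a_0,\ldots,a_b$ among these translations, define the {\em signature} of a live coordinate as the set of those $r$ for which $a_0+a_r$ flips it. We can choose $a_0,\ldots,a_b$ so that the elements of $Q$ have distinct nonempty signatures.

Let $\mathcal{A}=\{a_r+a_s: r<s\}$, so that $|\mathcal{A}|\le\log^2n$. Each $a\in\mathcal{A}$ has $N(a)\le6\alpha$ and fixes $z$, and we identify it with the set of live coordinates it flips.

If $i\in Q$ and $j$ have different signatures, then some $a\in\mathcal{A}$ contains $i$ but not $j$. Indeed, if some $r$ is in the signature of $i$ only, take $a_0+a_r$. Otherwise take $a_r+a_s$, with $r$ in both signatures and $s$ in that of $j$ only.

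Let $Q'$ consist of those $i\in Q$ whose signature belongs to at most $K/4$ coordinates. Then $|Q'|\ge q-4n/K\ge q/2$. For $i\in Q'$, apply Lemma~\ref{lem:key} to the complements $\overline a$ of the members $a\ni i$. It gives
\[
 \sum_{a\ni i}\E[\partial_iw\cdot\sg(\Sigma_{\overline a})]
 \ge I_i-(1+\log^2n)\zeta\ge\alpha/2.
\]
Since $\Sigma_{\overline a}$ does not depend on $x_i$ for $i\in a$, summing over $Q'$ yields
\[
 \sum_{a\in\mathcal{A}}2\E[w\cdot\sg(\Sigma_{\overline a})\cdot\Sigma_{a\cap Q'}]\ge q\alpha/4.
\]
The function $F_a=\sg(\Sigma_{\overline a})\cl(\Sigma_{a\cap Q'}/H)$ changes sign under $a$, so $2\E[wF_a]\le N(a)\le6\alpha$. Also $\Pr[|\Sigma_{a\cap Q'}|>H]\le2e^{-10K}$. Thus each term of the last sum is at most $7\alpha H$. We get $q\le28H\log^2n$, that is, $q=\Order(K\log^4n)$. This contradicts the choice of $q$.
\end{proof}

\subsection{A step in the light case}\label{sec:light}

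In the light case, let $M=M(w)$ and let $\widetilde M$ be its estimate. For $0\le r\le K/(4\log n)$, put $\eta_r=\delta n^{2r}$. Let $\cL_r$ be the set of nonconstant characters whose estimated coefficient is at least $(1-\eta_r)\widetilde M$. All indices below lie in this range.

The sets $\cL_r$ increase with $r$. Their members satisfy $\E[w\chi]\ge(1-2\eta_r)M\ge M/2$, so $\chi$ and $-\chi$ are never both members.

\begin{lemma}\label{lem:rule}
Suppose some member of $\cL_r$ has $i\ne j$ in its support. Let $G_r(i,j)$ be the group generated by $\chi\chi_i\chi_j$ for all such members $\chi$. Then $\chi_i\chi_jG_r(i,j)\subseteq\cL_{r+1}$.
\end{lemma}

\begin{proof}
Let $\nu=\partial_i\partial_jw/4$. By~\eqref{eq:coef}, $\E\nu\le M$, and $\E[\nu\sigma]\ge(1-2\eta_r)M$ for each generator $\sigma$. Hence $\E[\nu\mathbf{1}_{\sigma=-1}]\le\eta_rM$. The bound on the negative part of $\nu$ then gives $\E[|\nu|\mathbf{1}_{\sigma=-1}]\le2\eta_rM$. Any $\sigma'\in G_r(i,j)$ is a product of at most $n+1$ generators. Comparing it with one fixed generator, we get
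\[
 \E[w\chi_i\chi_j\sigma']=\E[\nu\sigma']
 \ge(1-2\eta_r)M-4(n+2)\eta_rM\ge(1-5n\eta_r)M.
\]
This implies the claim.
\end{proof}

Say that a group {\em lies in} $\cL_r$ if all its members other than $1$ belong to $\cL_r$. Such a group is consistent. Call a set $P$ of live coordinates {\em $r$-full} if $|P|\ge4$ and the group $\{\chi_S: S\subseteq P,\ |S|\text{ even}\}$ lies in $\cL_r$. The next two lemmas follow from Lemma~\ref{lem:rule} alone; see Appendix~\ref{apx}.

\begin{lemma}\label{lem:full}
Suppose that some members of $\cL_r$ all have $i\ne j$ in their supports, and that they have at least two different supports of size at least $3$. Then the union of their supports is $(r+12)$-full.
\end{lemma}

\begin{lemma}\label{lem:structure}
Let $\Gamma$ lie in $\cL_r$. Let $\cS$ be the $\F$-space of its supports, and let $P$ be their union. Then one of the following holds:
\begin{enumerate}
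\item[(a)] $\cS=\{\emptyset,P\}$ and $|P|\ge3$;
\item[(b)] $|P|\le4$, and $\cS$ is spanned by its members of size at most $2$;
\item[(c)] $P$ is $(r+36)$-full.
\end{enumerate}
\end{lemma}

The step below uses advice only when it decreases the defect. This is what keeps the total advice short.

\begin{lemma}\label{lem:light}
In the light case we can pass to a smaller frame, affecting at most $12K$ blocks and creating at most two, in one of two ways:
\begin{itemize}
\item by default, where the defect grows by at most $2\rho$ times the loss of dimension;
\item with $\Order(s\log n)$ bits of advice, where the defect decreases by at least $s\ge1$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $k_r$ be the maximum dimension of a group lying in $\cL_r$. Parseval's identity and $M\ge\delta^5$ give $1\le k_r\le11K$. Hence we can choose $r$ with $k_{r+40}\le(1+\rho)k_r$. Write $k=k_r$ and $k^+=k_{r+40}$. Let $\Gamma$ be a group of dimension $k$ lying in $\cL_r$. The default is to pass to $\Omega_\Gamma$. Define $\cS$ and $P$ as in Lemma~\ref{lem:structure}, and let $Z$ be the subgroup of $\Gamma$ with empty support.

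We begin with two remarks. First,
\begin{equation}\label{eq:count}
 \text{the members of $\cL_{r+1}$ have at most $n^32^{k^+}$ different supports.}
\end{equation}
Indeed, if more than two supports contain a given pair, then their union is $(r+13)$-full by Lemma~\ref{lem:full}, and so has at most $k^++1$ elements.

Second, call a consistent group {\em aligned} if its supports are spanned by those of size at most $2$, and it contains $\chi_i\chi_j$ whenever $\{i,j\}$ is one of its supports. We can impose an aligned group in three stages: its members with empty support, then these $\chi_i\chi_j$, then its members with singleton support. The second stage merges blocks. The third does not increase the defect, by Observation~\ref{obs:drop}. So the defect decreases by at least the dimension of the subgroup with empty support. Each new block is a nontrivial component of the graph formed by the supports of size $2$.

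Case i) Suppose that (a) holds, or that (b) holds and $Z\ne\{1\}$. In (a), Lemma~\ref{lem:rule} shows that the three pairs within any three elements of $P$ give $k^+\ge2$. Then $k\ge2$, so again $Z\ne\{1\}$. Since $\dim\cS\le4$, any fixed subgroup of $\Gamma$ of dimension $\min\{k,5\}$ contains some $\sigma\in Z\setminus\{1\}$. The advice names $\sigma$, and imposing $\sigma=1$ decreases the defect by one.

Case ii) Suppose that (b) holds and $Z=\{1\}$. Then $k\le4$, so $k^+=k$. If $\Gamma$ is aligned, we use the default. Otherwise some pair $\{i,j\}$ is the support of a member of $\Gamma$ other than $\chi_i\chi_j$. By Lemma~\ref{lem:rule}, $\cL_{r+1}$ then has two members with the same support. By~\eqref{eq:count}, two such members occur among the first $n^4$ in any fixed order. The advice names them. Their product is nonconstant and has empty support, and we impose it.

Case iii) Suppose that (c) holds. For any $i,j\in P$, some $\chi\in\Gamma$ has both in its support, since $\Gamma$ is not the union of two proper subgroups. For $\sigma\in Z$, the same is true of $\chi\sigma$, so $Z\subseteq G_r(i,j)$. By Lemma~\ref{lem:rule}, the group generated by $Z$ and the $\chi_S$ with even $S\subseteq P$ lies in $\cL_{r+37}$. Hence
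\[
 |P|-k\le k^+-k+1-\dim Z.
\]
In particular $|P|\le12K$. The left side is the change of defect if we use the default and drop $P$. If $k^+>k$, it is at most $2(k^+-k)\le2\rho k$. If $k^+=k$ and $Z\ne\{1\}$, it is at most $0$.

It remains to treat $k^+=k$ and $Z=\{1\}$. Then $\dim\cS\ge|P|-1$, so $\cS=\{S\subseteq P:|S\cap Q|\text{ even}\}$ for some $Q\subseteq P$. This space is spanned by sets of size at most $2$, and its pairs form at most two components. If $\Gamma$ is aligned, we use the default.

Otherwise, let $\Gamma^+$ be generated by $\Gamma$ and all $\chi_i\chi_j$ with $\{i,j\}\in\cS$. Fullness of $P$ excludes $-\chi_S\in\Gamma$ for even $S$, so $\Gamma^+$ is consistent. It is aligned, and its subgroup with empty support has dimension $s=\dim\Gamma^+-k\ge1$.

Call a coset of $\Gamma$ {\em dense} if at least $2^{k-2}$ of its members are in $\cL_{r+1}$. For $\{i,j\}\in\cS$, the coset $\chi_i\chi_j\Gamma$ is dense, because $G_r(i,j)$ contains every member of $\Gamma$ whose support avoids $i$ and $j$. If there are at most $n^5$ dense cosets, the advice names $s$ of them that generate $\Gamma^+$ over $\Gamma$. Imposing $\Gamma^+$ decreases the defect by at least $s$.

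If there are more, consider the first $n^5$ dense cosets. The members of a coset have distinct supports. By~\eqref{eq:count}, some support occurs in at least $n^2/4$ of these cosets. Multiplying one such member by the others gives many characters with empty support, among them two independent ones $\sigma$ and $\sigma'$. The group generated by $\Gamma,\sigma,\sigma'$ is consistent, has dimension $k+2$, and is determined by three of the cosets. The advice names these. Imposing the group and dropping $P$ changes the defect by $|P|-k-2\le-1$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:descent}}

\begin{proof}
Start from $\Omega_0$. While the dimension exceeds $20K$, apply Lemma~\ref{lem:scale} and then Lemma~\ref{lem:heavy} or~\ref{lem:light}. In the heavy case we pass to $\Omega_\Gamma$ and drop $P$. If this would drop every block, the advice tells us to stop instead, and names a flip in the list of Lemma~\ref{lem:extract}. If the dimension becomes at most $20K$, the advice names a flip with $20K$ bits.

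The defect grows by at most $2\rho$ per lost dimension. So its total growth is at most $2\rho n\le K/4$, which gives (i). Its total decrease is then also at most $2\rho n$, so the light steps use $\Order(\rho n\log n)=\Order(K)$ bits of advice. Property (ii) is clear. A light step starts with more than $19K$ blocks and leaves at least $7K$, while a heavy step creates no block. This gives (iii), and shows that every frame has a block.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Finding a minimizer}\label{sec:min}

We now prove the main theorem.

\begin{theorem}\label{thm:upper}
A randomized algorithm solves Problem~\ref{prob:min} with probability $1-o(1)$, for every strictly submodular $f$ and every invertible affine $\varphi$, using $2^{\Order(n^{2/3}\log^9n)}$ oracle calls and unrestricted computation.
\end{theorem}

The derivative of $u$ along a flip is monotone in suitable coordinates. Section~\ref{sec:mono} recovers the coordinates of a monotone function. Section~\ref{sec:climb} uses this to determine $\varphi$ up to complementation, and Section~\ref{sec:compl} minimizes under that remaining ambiguity.

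\subsection{Recovering the coordinates of a monotone function}\label{sec:mono}

In this subsection, $\Omega$ is a split space with $m\ge1$ and known defect $d\le K$. The function $v\colon\Omega\to\mathbb{R}$ is given by an oracle and is strictly increasing in each live coordinate.

\begin{lemma}\label{lem:monolist}
With $n^{\Order(d+1)}$ calls we can find a list of $n^{\Order(d+\log n)}$ translations that contains some $e_j$.
\end{lemma}

\begin{proof}
Each level set of $v$ has measure at most $1/2$. So we can find $\theta$ such that $w=\mathbf{1}_{v>\theta}$ has mean in $[1/5,4/5]$. Let $M=M(w)$. Since $\partial_jw\ge0$, \eqref{eq:coef} and~\eqref{eq:poincare2} give $M\ge M_0$, where $M_0=1/(4n+2^{d+2})$.

By Parseval's identity, at most $4/M_0^2$ characters have coefficient at least $M/2$. So the interval $[(1-\frac1{4n})M,M)$ contains a gap of length $(M_0/n)^{\Order(1)}$ that is free of coefficients. By sampling we find a point $\alpha$ in such a gap, and the exact set $\cL$ of nonconstant characters with $\E[w\chi]>\alpha$. If $j$ is in the support of a member of $\cL$, then $\chi_j\in\cL$ by~\eqref{eq:coef}.

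Let $\mathcal{B}$ be a maximal independent subset of $\cL$, and $P$ the union of its supports. Then $|\mathcal{B}|\ge|P|$, so imposing $\mathcal{B}$ does not increase the defect. We impose it and repeat, always with the same $M_0$.

In some round, $P$ contains all remaining live coordinates. Fix one of them, $j$, and suppose that $e_j$ flips $s$ members of $\mathcal{B}$. The set $\{\partial_jw=1\}$ has measure $2\E[w\chi_j]\ge M$. By~\eqref{eq:coef}, each of the $s$ members differs from $\chi_j$ on at most a $1/(8n)$ fraction of this set. So these $s$ independent characters agree on a set of measure at least $M/2$. Hence $s\le\log(4/M_0)=\Order(d+\log n)$. In this round, moreover, the current dimension is at most $|\mathcal{B}|+d$.

In every round where the dimension is at most $|\mathcal{B}|+d$, we list the translations that flip at most $\log(4/M_0)$ members of $\mathcal{B}$. There are at most $2^d$ of them for each choice of flipped members. We stop when a round cannot be carried out.
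\end{proof}

Call an affine function $\ell\colon\Omega\to\F$ {\em admissible} if some translation $a$ flips $\ell$ and satisfies
\begin{equation}\label{eq:adm}
 \Pr[\ell(p)=0\text{ and }v(p+a)\le v(p)]\le n^{-5}.
\end{equation}
Each $x_j$ is admissible, with $a=e_j$.

\begin{lemma}\label{lem:adm}
At most $d$ admissible functions are not live coordinates.
\end{lemma}

\begin{proof}
Otherwise take $\dim\Omega+1$ admissible functions, each with a translation as in~\eqref{eq:adm}. Draw an arc $\ell\to\ell'$ if the translation of $\ell$ flips $\ell'\ne\ell$. If there were no directed cycle, the linear parts would be independent by triangularity, which is impossible. Let $\ell_1\to\cdots\to\ell_s\to\ell_1$ be a shortest cycle, with translations $a_1,\ldots,a_s$ and indices modulo $s$. Among these functions, $a_t$ flips exactly $\ell_t$ and $\ell_{t+1}$.

Define $\pi_t(p)=p+a_t$ if $\ell_t(p)\ne\ell_{t+1}(p)$, and $\pi_t(p)=p$ otherwise. This is a bijection that exchanges the bits $\ell_t$ and $\ell_{t+1}$. Start at a point with $\ell_1=1$ and $\ell_2=0$; such points have measure at least $1/4$. Apply $\pi_s,\pi_{s-1},\ldots,\pi_1,\pi_s,\ldots$ for $2s(s-1)$ steps.

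The initial bit $\ell_1=1$ is carried backward around the cycle. So whenever $\pi_t$ moves the point, it starts from $\ell_t=0$. Every other bit advances one place per $s-1$ steps, and thus goes around the cycle exactly twice. Hence each $a_t$ is added a positive even number of times, and the walk is closed. Some move must therefore fail to increase $v$. Since the $\pi_t$ are bijections, \eqref{eq:adm} bounds the measure of such starting points by $2s^2n^{-5}<1/4$. This is a contradiction.
\end{proof}

\begin{proposition}\label{prop:mono}
The affine functions $x_1,\ldots,x_m$ can be found, up to their order, with $n^{\Order(d+\log n)}$ calls and $\Order(d\log n)$ bits of advice.
\end{proposition}

\begin{proof}
For each $a$ in the list of Lemma~\ref{lem:monolist}, let $\ell$ be the affine function that agrees with $\mathbf{1}_{v(p+a)<v(p)}$ on an affine basis of $\Omega$. Keep $\ell$ if $a$ flips it and none of $n^6$ random points lies in the event of~\eqref{eq:adm}. A pair violating~\eqref{eq:adm} survives with probability at most $e^{-n}$. For $a=e_j$ we keep $x_j$.

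Now fix the live coordinates found so far to $0$, and obtain a new list on that subspace. Repeat until all $m$ are found, always interpolating and testing on the original $\Omega$. By Lemma~\ref{lem:adm}, at most $d$ of the distinct functions ever kept are not live coordinates. The advice gives their positions in the order of discovery.
\end{proof}

For $d=0$ no advice is needed, which gives the following.

\begin{corollary}\label{cor:mono}
If $f$ is also strictly increasing, then Problems~\ref{prob:min} and~\ref{prob:can} can be solved with probability $1-o(1)$ using $n^{\Order(\log n)}$ calls.
\end{corollary}

\subsection{From a block to a single element}\label{sec:climb}

\begin{proposition}\label{prop:climb}
Given the output of Proposition~\ref{prop:descent}, we can determine the unordered pair $\{\varphi(p),V\setminus\varphi(p)\}$ for every $p$, up to one fixed renaming of $V$. This takes $2^{\Order(K\log n)}$ calls and $\Order(K\log n)$ bits of advice.
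\end{proposition}

\begin{proof}
Suppose we know the flip $e_c$ of a block born at $t$. On $\Omega_t$, let $v(p)=u(p+e_c)-u(p)$, and let $y_j=x_j+x_c\in\F$ for $j\ne c$. We have $v=\partial_cu$ if $x_c=0$, and $v=-\partial_cu$ if $x_c=1$. In both cases $v$ is strictly increasing in each $y_j$, by~\eqref{eq:super}. Regard the $y_j$ as the live coordinates, and add $x_c$ to $z$. The advice gives the defect, and Proposition~\ref{prop:mono} finds all $y_j$. If $t=0$, the blocks are singletons, and the $y_j$ determine $\varphi(p)$ up to complementation.

If $t>0$, the flip $e_j$ is one of at most $2^{K/4+1}$ translations of $\Omega_t$ that flip $y_j$ and no other $y_i$. The advice names the flip of a block of $\Omega_t$ with the earliest birth $t'$, and we repeat with this block. By (iii), $t'<t$.

Let $m$ and $m'$ be the numbers of blocks of $\Omega_t$ and $\Omega_{t'}$. If $t'>0$, all but at most two blocks of $\Omega_t$ are born after $t'$. Each of these is a union of at least two blocks of $\Omega_{t'}$. Hence $m'-2\ge2(m-2)$, where $m\ge3$. So we reach $t=0$ within $\Order(\log n)$ repetitions.
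\end{proof}

\subsection{Minimization up to complementation}\label{sec:compl}

The remaining ambiguity cannot be removed cheaply, as the proof of Theorem~\ref{thm:canonical} will show. We resolve it only as far as minimization requires.

\begin{proposition}\label{prop:compl}
If $\{\varphi(p),V\setminus\varphi(p)\}$ is known for every $p$, then a minimizer of $g$ can be found with $n^{\Order(\sqrt n)}$ calls and $\Order(\sqrt n\log n)$ bits of advice.
\end{proposition}

\begin{proof}
Let $e_j$ be the flip of the element $j$, and let $\omega=\sum_je_j$. For each $j$ we know two {\em candidates}, $e_j$ and $e_j+\omega$. Let $R$ be the set of elements whose true candidate is still unknown; initially $R=V$. The function
\[
 h(Y)=\min\{f(Y\cup X):X\subseteq V\setminus R\}\qquad(Y\subseteq R)
\]
is submodular.

For each $Y\subseteq R$ we know the two points $p$ with $\varphi(p)\in\{Y,V\setminus Y\}$. For either point, the function $X\mapsto g(p+\sum_{i\in X}e_i)$ on subsets of $V\setminus R$ is submodular. So we can compute its minimum $H(p)=h(\varphi(p)\cap R)$, and a point attaining it, with polynomially many calls.

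Let $D=\lceil\sqrt n\rceil$. For every $N\subseteq R$ of size $D$, every $k\in N$ and every $j\in R\setminus N$, put
\[
 C=N\cup\{i\in R:i<j\},\qquad Z=C\setminus\{k\}.
\]
For both points $p$ belonging to $Z$, both candidates $a$ of $j$, and both candidates $a'$ of $k$, test whether
\[
 H(p+a)+H(p+a')\ge H(p)+H(p+a+a').
\]
If a test fails, then $a$ and $a'$ are not both true, and we say that $j$ and $k$ {\em conflict}.

Case i) Some element $j$ conflicts with at least $D$ others. Then one candidate $a$ of $j$ occurs in failed tests with at least $D/2$ other elements. By default we take the other candidate of $j$ as true. If instead $a$ is true, the advice says so, and we learn the true candidates of at least $D/2$ elements. This happens at most $2n/D$ times. In either event we update $R$ and run the tests again.

Case ii) Every element conflicts with fewer than $D$ others. We claim that $h(Y)\ge h(\emptyset)$ whenever $|R\setminus Y|\ge D$. Choose $N\subseteq R\setminus Y$ of size $D$. For each $j\in Y$, choose $k\in N$ not in conflict with $j$. The test with $\varphi(p)=Z$, $a=e_j$ and $a'=e_k+\omega$ was passed, so
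\[
 \bigl[h(Z\cup\{j\})-h(Z)\bigr]
 +\bigl[h(R\setminus C)-h(R\setminus(C\cup\{j\}))\bigr]\ge0.
\]
Write $Y_{<j}=\{i\in Y:i<j\}$, and similarly for the other inequalities. Then $Y_{<j}\subseteq Z$ and $Y_{>j}\subseteq R\setminus(C\cup\{j\})$. Submodularity gives
\[
 \bigl[h(Y_{\le j})-h(Y_{<j})\bigr]+\bigl[h(Y_{\ge j})-h(Y_{>j})\bigr]\ge0.
\]
Summing over $j\in Y$ yields $2(h(Y)-h(\emptyset))\ge0$, as claimed. So it suffices to compute $H$ at both points for $Y=\emptyset$ and for all $Y$ with $|R\setminus Y|<D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Run Propositions~\ref{prop:descent}, \ref{prop:climb} and~\ref{prop:compl} in turn. The guided run makes $2^{\Order(K\log n)}$ calls, reads $\Order(K\log^6n)$ bits of advice, and succeeds with probability $1-o(1)$. Now fix the random bits and try every advice string of this length. Abort a run if it exceeds its budget or cannot continue, and output the best point found. One of the runs is the guided run. The total number of calls is $2^{\Order(K\log^6n)}$.
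\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Lower bounds}\label{sec:lower}

In both proofs we give a distribution of instances on which every deterministic algorithm fails with probability $1-o(1)$. By averaging, every randomized algorithm then fails with probability $1-o(1)$ on some instance.

\subsection{Minimization needs superpolynomially many calls}

\begin{theorem}\label{thm:lower}
Every randomized algorithm for Problem~\ref{prob:min} that makes at most $2^{n^{1/3}/100}$ calls has worst-case success probability $o(1)$. This holds even if $f$ takes integer values of $\Order(n\log n)$ bits.
\end{theorem}

We combine a random increasing function with a random decreasing one, so that their dependences on $|X|$ cancel exactly. Corollary~\ref{cor:mono} shows that one of them alone would not suffice.

\begin{proof}
Let $W=n^{2/3}$ and $t=\lfloor n^{1/3}/24\rfloor$. Call $X$ {\em central} if $\bigl||X|-n/2\bigr|\le W$. For every $t$-subset $T\subseteq V$, take independent exponential variables $E_T^+$ and $E_T^-$ of rate $1$. For central $X$, define
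\[
 \lambda_X=\frac12+\frac{|X|-n/2}{4W},\qquad
 Z^+(X)=\frac{\binom{|X|}{t}}{\lambda_X}\min_{T\subseteq X}E_T^+,\qquad
 Z^-(X)=\frac{\binom{n-|X|}{t}}{1-\lambda_X}\min_{T\cap X=\emptyset}E_T^-.
\]
Then $Z^+(X)$ and $Z^-(X)$ are independent and exponential, with rates $\lambda_X$ and $1-\lambda_X$. So their minimum $Z(X)$ is exponential of rate $1$, whatever the size of $X$.

\paragraph{The instance.}
Add one element to $X$, staying central. Then $\binom{|X|}{t}$ grows by a factor of at most $1+4t/n\le1+1/(6W)$, while $\lambda_X$ grows by a factor of at least $1+1/(3W)$. So $Z^+$ is multiplied by at most $e^{-1/(8W)}$. Hence $h^+=\lfloor-8W\ln Z^+\rfloor$ is strictly increasing on central sets. Likewise $h^-=\lfloor-8W\ln Z^-\rfloor$ is strictly decreasing.

Let $B$ be $n+1$ plus the largest value of $|h^\pm|$ on central sets. Put $h^+(X)=|X|+B$ above the central range and $h^+(X)=|X|-B$ below it. Put $h^-(X)=n-|X|-B$ above it and $h^-(X)=n-|X|+B$ below it. Both functions remain strictly monotone. Define
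\[
 h=\max\{h^+,h^-\},\qquad c=\lceil8W(t+2)\ln n\rceil,\qquad f=-2^{c+h}.
\]
If $X$ and $Y$ are incomparable, then $h(X\cup Y)$ or $h(X\cap Y)$ is at least $\max\{h(X),h(Y)\}+1$. So $f$ is strictly submodular. Its minimizers are $\emptyset$ and $V$.

With probability $1-o(1)$, all $E_T^\pm$ lie in $[n^{-2t},n]$. Then $0\le c+h=\Order(n\log n)$. Conditioning on this event changes probabilities by $o(1)$, so we ignore it below. Let $\varphi$ be a uniformly random invertible affine map.

\paragraph{The answers look independent.}
Consider a deterministic algorithm. We may assume that it queries exactly $q=\lfloor2^{n^{1/3}/100}\rfloor+1$ distinct points and outputs one of them. Compare $g$ with an {\em ideal} oracle, which answers $-2^{c+\lfloor-8W\ln Z\rfloor}$ with a fresh exponential $Z$ of rate $1$ each time.

An ideal transcript determines the queries $p_1,\ldots,p_q$ and an interval $J_i$ of values of $Z$ for each answer. With ideal probability $1-o(1)$, all $J_i$ lie in $(0,n]$. Fix such a transcript, and let $X_i=\varphi(p_i)$. Call $\varphi$ {\em good} for it if all $X_i$ are central and
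\[
 |X_i\cap X_j|\le0.3n,\qquad |V\setminus(X_i\cup X_j)|\le0.3n\qquad(i\ne j).
\]
Each $(X_i,X_j)$ is a uniform pair of distinct sets. By Hoeffding's inequality, $\varphi$ fails to be good with probability at most $2qe^{-2n^{1/3}}+4q^2e^{-n/200}=o(1)$.

Fix a good $\varphi$. Each $Z(X_i)$ is a minimum of rescaled variables $E_T^\pm$ whose rates sum to $1$. Call a variable {\em shared} if it occurs for two different indices $i$. Since $0.45n\le|X_i|\le0.55n$, the shared variables have total rate at most $\varepsilon=q(2/3)^t$ in each $Z(X_i)$. So, with probability at least $1-q\varepsilon n$, all their rescaled values exceed $n$.

The $q$ minima over unshared variables are independent of each other and of the shared variables. Each has density at least $(1-\varepsilon)e^{-z}$ at $z>0$. Therefore the real probability of the transcript, given $\varphi$, is at least $(1-q\varepsilon n)(1-\varepsilon)^q$ times its ideal probability. This factor is $1-o(1)$, because $2/100<\log(3/2)/24$.

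Sum over transcripts. With probability $1-o(1)$, the real run produces a transcript for which $\varphi$ is good. Then every query is mapped to a central set, and the output is not a minimizer.
\end{proof}

\subsection{A canonical map needs exponentially many calls}

\begin{theorem}\label{thm:canonical}
Every randomized algorithm for Problem~\ref{prob:can} that makes at most $2^{n/4}$ calls has worst-case success probability $o(1)$. This holds even if $f$ takes integer values in $[-n^2,n^2]$.
\end{theorem}

\begin{proof}
Let $f_0(X)=2|X|(n-|X|)$. It equals a constant minus $\sum_{i<j}\chi_i\chi_j$, and all its slacks are $4$. Mark each subset of $V$ independently with probability $\pi=2^{-n/3}$. Let $\mathcal{R}$ consist of the marked sets with no other marked set within Hamming distance $2$. A 2-face contains at most one member of $\mathcal{R}$, so $f=f_0-3\cdot\mathbf{1}_{\mathcal{R}}$ is strictly submodular.

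Let $\omega$ be the all-ones vector, and let $\ell$ be a uniformly random linear form with $\ell(\omega)=0$. Put $\varphi(p)=p+\ell(p)\omega$. This map is invertible, and $f_0\circ\varphi=f_0$.

Run a deterministic algorithm on the oracle $f_0$, and let $\psi$ be its output. With probability at least $1-2^{n/4}\pi=1-o(1)$, its run on $g$ is the same. We show that $g\circ\psi$ is submodular with probability $o(1)$. This is clear if $f_0\circ\psi$ has a negative slack, since the four values involved are unchanged with probability at least $1-4\pi$.

So assume that all slacks of $f_0\circ\psi$ are nonnegative. Their mean over the 2-faces in directions $j,k$ is $-4\E[(f_0\circ\psi)\chi_j\chi_k]\le4$. Hence at least a third of these faces have slack less than $6$. Such a face is violated by $g\circ\psi$ if $\varphi\circ\psi$ maps both of its incomparable corners into $\mathcal{R}$.

Let $a_1,\ldots,a_n$ be the columns of the linear part of $\psi$. The images of the two corners differ by $a_j+a_k+\ell(a_j+a_k)\omega$. At least $n-2$ of the values $\ell(a_1+a_k)$ are independent and uniform. So with probability $1-o(1)$ there is $k$ such that, in directions $1,k$, the two images are at distance at least $3$.

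Fix such $\ell$ and $k$. Greedily choose $2^n/n^{\Order(1)}$ faces in directions $1,k$ with slack less than $6$, so that the radius-$2$ neighborhoods of their pairs of images are disjoint. Each pair lies in $\mathcal{R}$ with probability at least $\pi^2/2$, independently of the others. Since $2^n\pi^2=2^{n/3}$, some pair does with probability $1-o(1)$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Concluding Remark}\label{sec:concl}

Under an unknown shift, a strictly submodular function is easy both to uncover and to minimize~\cite{NYKY}. Under an unknown affine map over $\F$ the two tasks separate. Uncovering takes exponentially many calls, while the cost of minimization lies between $2^{\Omega(n^{1/3})}$ and $2^{\Order(n^{2/3}\log^9n)}$.

We have not determined the correct exponent between $1/3$ and $2/3$. Our $2/3$ comes from the heavy case. There Lemma~\ref{lem:key} provides about $K^2/n$ usable thresholds, so the total defect is about $n^2/K^2$, and this must stay below $K$. It is also open whether the running time can be made subexponential, since our algorithm enumerates up to $2^{\Order(n^2)}$ objects between calls.

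%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix
\section{Supplemental Proofs in Section~\ref{sec:light}}\label{apx}

We use Lemma~\ref{lem:rule} mainly in the following form. If $\chi,\chi'\in\cL_r$ both have $i$ and $j$ in their supports, then
\begin{equation}\label{eq:rule}
 \chi_i\chi_j\in\cL_{r+1}\qquad\text{and}\qquad\chi\chi'\chi_i\chi_j\in\cL_{r+1}.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:full}}

\begin{proof}
Let $P$ be the union of the supports. Among the given members with support of size at least $3$, let $\chi'$ have the smallest support $S'$. Then $S'\ne P$, so $|P|\ge4$.

Take any $k\in P\setminus S'$ and $l\in S'\setminus\{i,j\}$. Let $\chi$ be a given member with $k$ in its support. We apply~\eqref{eq:rule} three times.
\begin{itemize}
\item The pair $i,j$ gives $\chi\chi'\chi_i\chi_j\in\cL_{r+1}$, whose support contains $i$ and $k$.
\item Combining this with $\chi$ at the pair $i,k$ gives $\chi'\chi_j\chi_k\in\cL_{r+2}$, whose support contains $i$ and $l$.
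\item Combining this with $\chi'$ at the pair $i,l$ gives $\chi_i\chi_j\chi_k\chi_l\in\cL_{r+3}$.
\end{itemize}
So $\chi_k\chi_l\in G_{r+3}(i,j)$. These pairs $\{k,l\}$ form a connected graph on $P\setminus\{i,j\}$. By Lemma~\ref{lem:rule}, $\chi_S\in\cL_{r+4}$ for every even $S\subseteq P$ containing $i$ and $j$.

If $|P|=4$, then $\chi_P\in\cL_{r+4}$, and~\eqref{eq:rule} supplies all pairs. Suppose $|P|\ge5$. For $k\in P\setminus\{i,j\}$, repeat the argument with the pair $i,k$ and the characters $\chi_i\chi_j\chi_k\chi_l$, where $l\in P\setminus\{i,j,k\}$. This gives $\chi_S\in\cL_{r+8}$ for every even $S\subseteq P$ containing $i$. Finally, for distinct $k,l\in P\setminus\{i\}$, repeat it with the pair $k,l$ and the 4-subsets of $P$ containing $i,k,l$. This gives $\chi_S\in\cL_{r+12}$ for every nonempty even $S\subseteq P$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:structure}}

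\begin{proof}
The average size of a member of $\cS$ is $|P|/2$. So if all members have size at most $2$, then (b) holds. Otherwise fix $S\in\cS$ with $|S|\ge3$.

Case i) Suppose $P=S$. If another member of $\cS$ has size at least $3$, then Lemma~\ref{lem:full} gives (c). If not, either (a) holds, or there is $S'\in\cS\setminus\{\emptyset,S\}$. In the latter event both $S'$ and $S\setminus S'$ are members of size at most $2$, and (b) holds.

Case ii) Suppose $P\ne S$. Fix three elements of $S$. For each of the three pairs among them, take the union of the members of $\cS$ that contain the pair. By Lemma~\ref{lem:full}, each union either equals $S$ or is an $(r+12)$-full superset of $S$.

The three unions cover $P$. Indeed, if $l\in S'\setminus S$ with $S'\in\cS$, then both $S'$ and $S'\vartriangle S$ contain $l$, and one of them contains two of the three fixed elements. So $P$ is a union of at most three $(r+12)$-full supersets of $S$.

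The union of two different $r'$-full supersets of $S$ is $(r'+12)$-full. This follows from Lemma~\ref{lem:full}, applied to their 4-subsets that contain a fixed pair of $S$. Using this at most twice gives (c).
\end{proof}

\end{document}
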